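# How many reads per cell separate $G$ cell types? Identifiability and network recovery with unknown library sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell RNA sequencing samples a limited number of reads from cells whose types and library sizes are unknown. Without library sizes, the mixture Poisson log-normal model for cell-type-specific gene networks gives way to a mixture multinomial log-normal model. We study the sequencing depth that this model needs. For at most $G$ types with bounded log fold changes and log-expression variances, we prove that a depth independent of the number $p$ of genes identifies every mixture. No separation or genericity is assumed. If, in addition, each gene has a small average covariance with the others, $4G-2$ reads per cell suffice. An example with singular covariances shows that $4G-3$ do not. We then consider large $p$, comparably expressed genes, well-conditioned networks, and type proportions and edge strengths bounded below. With $N\ge 4G-2$ reads per cell, the worst-case number of unlabeled cells needed to recover the set of networks is of order $(1+p/N)^{4G-2}$, up to a factor $\log p$. The constants are not explicit, and we do not claim that the estimator can be computed efficiently.

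## 1 Introduction

Cells of different types regulate their genes differently, and a single-cell RNA sequencing (scRNA-seq) sample usually contains several types without labels. Tang et al. (2022) described such data by a mixture of Poisson log-normal distributions, with the precision matrix of each component as its gene regulatory network. They proved identifiability when the means are distinct. They also proved consistency of a penalized likelihood estimator for a fixed number of genes, with known means and proportions. Both results treat the library sizes as known.

In practice a library size is estimated from the counts themselves, and it may depend on the type and state of the cell. A model that avoids it treats the reads as draws from the cell's relative expression profile. This gives the mixture multinomial log-normal (MMLN) model. Tang et al. use it as a misspecified model in simulations, and Fang and Subedi (2020) use it to cluster microbiome samples.

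The identifiability proof for the Poisson model needs closed-form moments of unbounded order. In the MMLN model, $N$ reads reveal only moments of order at most $N$, and these have no closed form. It is therefore unclear how deeply cells must be sequenced before their networks are determined at all.

Earlier work covers simpler situations. If all cells of a type share one profile, $2G-1$ reads identify $G$ types (Teicher, 1963; Vandermeulen and Scott, 2019), but then there is no network. If univariate Gaussian variables are observed directly, $4G-2$ moments identify the mixture (Kalai et al., 2010; Moitra and Valiant, 2010). Mixtures of Dirichlet profiles need not be identifiable at any depth (Nguyen and Gupta, 2026). For one population, high-dimensional networks can be estimated from counts with known library sizes (Xiao et al., 2021) or from compositions (Zhang et al., 2023). We know of no earlier depth bound for MMLN mixtures that is uniform in the number of genes.

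Here we prove such a bound for bounded fold changes and variances. Under a weak-correlation condition, and with singular covariances allowed, the exact threshold is $4G-2$. The same number is the exponent in the trade-off between cells and depth for recovering well-conditioned networks.

The main difficulty is that types may be arbitrarily close. The mixture map is then singular, and an arbitrarily small normalization error could destroy its injectivity. We combine three tools: a lattice nonvanishing lemma for Gaussian sums, a division identity that is uniform over all collisions of components, and a normalization by pooled genes.

These tools build on earlier ideas. The univariate zero count extends that of Kalai et al. (2010). Belkin and Sinha (2010) applied Hilbert's basis theorem to moments, and Novikov and Yakovenko (1999) used it to produce differential equations. Colliding components were studied by Ho and Nguyen (2016) and Heinrich and Kahn (2018). Reduction to a few coordinates appears in Hardt and Price (2015). The pooling is a weak regularity argument in the spirit of Frieze and Kannan (1999).

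Section 2 gives the model and its identifiability, and Section 3 treats network estimation. Section 4 discusses limitations. The proofs are in the supplementary material.

## 2 Model and theoretical properties

### 2.1 The mixture multinomial log-normal model

Let $m=(m_1,\dots,m_p)$ be a positive probability vector, the baseline abundances, and put
$$s_j(x)=\frac{m_je^{x_j}}{\sum_k m_ke^{x_k}},\qquad u_j(x)=\frac{s_j(x)}{m_j}.$$
A cell has a type $Z$, a latent vector $X$ and counts $Y$, with
$$Y\mid X\sim \mathrm{Multinomial}(N,s(X)),\qquad X\mid Z=g\sim \mathrm N(\mu_g,\Sigma_g),\qquad \mathbb P(Z=g)=\pi_g. \tag{1}$$
There are at most $G$ types. The covariances may be singular. When $\Sigma_g$ is invertible, the network of type $g$ is $\Theta_g=\Sigma_g^{-1}$. The baseline can be absorbed into the means. We keep it so that abundances may differ arbitrarily between genes.

The actual depth of a cell may depend on $Z$ and $X$ in any way, provided that it is always at least $N$. Keeping $N$ of its reads at random then gives (1).

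The profile $s(X)$ is a one-to-one function of $X^\circ=X-(m^TX)\mathbf 1$. Write $(\mu_g^\circ,\Sigma_g^\circ)$ for the parameters of $X^\circ$ in type $g$. The *distance* between two types is the largest absolute difference between entries of these parameters. Two mixtures are *the same* if they give the same total proportion to each component law of $s(X)$. A class of mixtures is *identifiable* if different members give different laws of $Y$.

### 2.2 Theoretical properties

We use the following conditions, required for all $g$ and $j$.

- **(C1)** $|\mu_{gj}|\le B$ and $\Sigma_{g,jj}\le B$.
- **(C2)** $\sum_k m_k|\Sigma_{g,jk}|\le\eta$.

Condition (C1) allows dominant genes, arbitrarily rare genes and strong common factors. Condition (C2) says that each gene has a small covariance with the gene of a typical read. It holds with $\eta=B\|m\|_2$ if the eigenvalues of each $\Sigma_g$ are at most $B$. Thus the bounded means and eigenvalues assumed by Tang et al. give (C2) with uniform $m$ and $\eta=B/\sqrt p$.

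**Theorem 1.** *There are $N_0$ and $\eta_0>0$, depending only on $G$ and $B$, such that the following hold for every $p\ge2$, with the baseline unknown.*

*(a) If $N\ge N_0$, the mixtures satisfying (C1) are identifiable.*

*(b) If $N\ge4G-2$, the mixtures satisfying (C1) and (C2) with $\eta=\eta_0$ are identifiable.*

*(c) If $N\le4G-3$, the mixtures satisfying (C1) and (C2) are not identifiable, for any $\eta>0$.*

Types may have equal means, arbitrarily close parameters and arbitrarily small proportions. There is no exceptional null set. This matters because sparse networks themselves form a null set. The example in (c) has covariances of rank one.

Theorem 1 follows from a quantitative statement. For $\alpha\in\mathbb N^p$, where $\mathbb N$ includes zero, put $|\alpha|=\sum_j\alpha_j$ and $u^\alpha=\prod_ju_j^{\alpha_j}$. Then $\mathrm Eu^\alpha$ is the probability of a given sequence of $|\alpha|$ reads, divided by its baseline probability. For a signed measure $\rho$ on $\mathbb R^p$, define
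$$d_N(\rho)=\max_{|\alpha|\le N}\Big|\int u^\alpha d\rho\Big|,\qquad \|\rho\|_r=\max_{|\alpha|\le r}\Big|\int x^\alpha d\rho\Big|.$$

**Theorem 2.** *Consider two mixtures with a common baseline, under the assumptions of Theorem 1(a) or 1(b). Let $\rho$ be the difference of their laws of $X^\circ$. For every $r$ there is $C=C(G,B,r)$ such that*
$$\|\rho\|_r\le C\,d_N(\rho).$$

Hence a bounded number of reads controls every latent moment linearly, uniformly in $p$ and in the separation of the types.

## 3 Network estimation

For networks we need further conditions.

- **(C3)** The baseline is uniform and $\pi_g\ge\delta$. Each $\Sigma_g$ is invertible, and the absolute row sums of $\Sigma_g$ and $\Theta_g$ are at most $B$.
- **(C4)** Any two types are at distance at least $\delta$.
- **(C5)** Every nonzero entry of every $\Theta_g$ has absolute value at least $\delta$.

Condition (C4) can hold through a single entry, so it does not imply that individual cells can be clustered accurately.

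Suppose that we observe $n$ independent cells with $N\ge4G-2$. With $(y)_a=y(y-1)\cdots(y-a+1)$, the statistic
$$U_\alpha=p^{|\alpha|}\prod_j(Y_j)_{\alpha_j}\Big/(N)_{|\alpha|}$$
is unbiased for $\mathrm Eu^\alpha$. Split the cells into $\lceil 32G\log(p+1)\rceil$ nearly equal blocks, and let $\widehat U_\alpha$ be the median of the block averages.

Let $\mathcal D$ consist of the mixtures satisfying (C1), (C3) and whichever of (C4) and (C5) is assumed. Our estimator is a member of $\mathcal D$ that minimizes
$$\max_{|\alpha|\le4G-2}|\mathrm Eu^\alpha-\widehat U_\alpha|$$
to within $1/n$. Put
$$\varepsilon_n=(1+p/N)^{2G-1}\sqrt{\log p/n}.$$

**Theorem 3.** *Assume (C1), (C3) and $N\ge4G-2$. There are $C$ and $p_0$, depending only on $G,B,\delta$, such that if $p\ge p_0$ and $\varepsilon_n\le1/C$, the following hold with probability at least $1-1/p$.*

*(a) Under (C4), the estimator has the correct number of types and, after relabeling,*
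$$\max_g|\hat\pi_g-\pi_g|\le C\varepsilon_n,\qquad \max_g\|\widehat\Theta_g-\Theta_g\|_{\max}\le C(\varepsilon_n+1/p).$$

*(b) Under (C5), without (C4), the set of sign patterns of the $\widehat\Theta_g$ equals the set of sign patterns of the $\Theta_g$.*

The term $1/p$ is the usual cost of passing from $\Sigma_g^\circ$ to $\Sigma_g$ (Cao et al., 2019). The dependence on depth in (b) cannot be improved.

**Theorem 4.** *Let $B\ge2$, $p\ge3$ and $N\ge1$. There are $c,\delta_0>0$, depending only on $G$, with the following property. If $\delta\le\delta_0$ and $n\le c(p/N)^{4G-2}$, every estimator of the set of network graphs fails with probability at least $1/3$ on some mixture satisfying (C1), (C3) and (C5).*

In this class, $O(p\log p)$ reads in total suffice at depth $N=p$. At depth $N=p/t$, the worst case requires at least of order $p\,t^{4G-3}$ reads. Zhang et al. (2020) recommended about one read per cell per gene for estimating quantities such as gene correlations. Theorems 3 and 4 support that scale for networks in mixed populations, and show that the worst-case penalty for shallower sequencing grows with the number of types.

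## 4 Discussion

For bounded fold changes and variances, neither library sizes nor labels are needed to identify the cell types, and the required depth does not grow with the number of genes.

Several questions remain. Our compactness argument gives no numerical values for $N_0$, $\eta_0$ or $p_0$. We do not know whether $4G-2$ reads suffice without (C2). Fewer reads might identify mixtures with nonsingular covariances, although Remark S1 shows that Theorem 2 fails below $4G-2$ even for sparse networks. The bounds of Section 3 are worst-case bounds and differ by a factor $\log p$. Finally, the estimator solves a nonconvex problem, and an efficient version would be valuable.

# Supplementary material

## S1 Technical proofs

### S1.1 Notation

Put $K=2G$. Unless stated otherwise, $C$ depends only on $G$, $B$ and fixed orders of differentiation.

Call a normal law *admissible* if
$$m^T\mu=0,\quad \Sigma m=0,\quad |\mu_j|\le2B,\quad |\Sigma_{jk}|\le4B.$$
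Under (C1), the component laws of $X^\circ$ are admissible. Convex combinations of admissible parameters are admissible. For a normal law $\gamma_g$, write $q_g(z)=\mu_g^Tz+z^T\Sigma_gz/2$.

For a tensor, $|\cdot|_1$ is the sum of the absolute entries. For a polynomial $T$ with homogeneous parts $T_l$, let $\|T\|$ be the largest absolute entry of the symmetric tensors representing the $T_l$. For bounded degrees,
$$\|TT'\|\le C\|T\|\|T'\|,\qquad |T_l(\nabla)\varphi|\le\|T_l\|\,|\nabla^l\varphi|_1.$$

Given a partition of the genes into groups $A$, put $m_A=\sum_{j\in A}m_j$ and
$$\psi(x)=\sum_Am_A\log\sum_{j\in A}\frac{m_j}{m_A}e^{x_j},\qquad \tilde u_j=e^{x_j-\psi(x)},\qquad \tilde d(\rho)=\max_{|\alpha|\le2K-2}\Big|\int\tilde u^\alpha d\rho\Big|.$$
With one group, $\tilde u=u$ and $\tilde d=d_{4G-2}$.

The partition is *$\eta$-regular* for $\Sigma$ if every row of $\Sigma$ is within $\eta$, in $L^1(m)$, of a vector that is constant on each group. Under (C2), the one-group partition is $2\eta$-regular for $\Sigma_g^\circ$.

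We record some properties of $\psi$, all uniform in the partition. Jensen's inequality gives $m^Tx\le\psi(x)\le\log\sum_jm_je^{x_j}$. The gradient $w=\nabla\psi$ sums to $m_A$ on $A$. For $j\in A$ it satisfies $0\le w_j\le m_je^{x_j-\bar x_A}$, where $\bar x_A$ is the $m$-average of $x$ on $A$. Hence, under any normal law with bounded parameter entries,
$$\mathrm Ew_k\le Cm_k,\qquad \mathrm Ew_jw_k\le Cm_jm_k. \tag{S1}$$

For $l\ge1$, any vector $v$, and any vector $\bar v$ that is constant on groups,
$$|\nabla^l\psi|_1\le C,\qquad |\partial_v\nabla^l\psi|_1\le C\sum_kw_k|v_k-\bar v_k|. \tag{S2}$$
To see this, write $\nabla^l\psi=\sum_Am_A\kappa_l(s^A)$, where $s^A=(w_j/m_A)_{j\in A}$ and $\kappa_l$ is the cumulant tensor of one multinomial draw. By the moment–cumulant formula, $\kappa_l$ is bounded and Lipschitz in $|\cdot|_1$, with constants depending only on $l$. Also $|\partial_vs^A|_1\le2\sum_{k\in A}s_k^A|v_k-\bar v_k|$.

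### S1.2 Some lemmas

**Lemma S1.** *Let $F(t)=\sum_gP_g(t)e^{a_gt+b_gt^2}$ be a nonempty sum, with distinct real pairs $(a_g,b_g)$ and nonzero real polynomials $P_g$ of degrees $d_g$. Put $b=\max_gb_g$. The number of real zeros of $F$ is at most*
$$\sum_{b_g=b}(d_g+1)-1+\sum_{b_g<b}(d_g+2).$$

**Lemma S2 (Lattice nonvanishing).** *Let $F=\sum_gP_ge^{q_g}$ be a nonempty sum on $\mathbb R^d$. Suppose that the $q_g$ are distinct real polynomials of degree at most two without constant term, and that the $P_g$ are nonzero real polynomials of degree at most $D_g$. For every nonzero real polynomial $Q$ there is $\alpha\in\mathbb N^d$ with*
$$Q(\alpha)F(\alpha)\ne0,\qquad |\alpha|\le\deg Q+\sum_g(D_g+2)-2.$$

Define polynomials $h_l$ by $e^{at+bt^2}=\sum_lh_l(a,b)t^l$. Let $\zeta=(a_1,\dots,a_K,b_1,\dots,b_K)$ and $\mathbb S=\{t\in[0,\infty)^K:\sum_kt_k\le1\}$.

**Lemma S3 (Division).** *There are an integer $L\ge2$ and finitely many triples $(l_i,\omega_i,\lambda_i)$, depending only on $K$, such that for all $\zeta\in\mathbb C^{2K}$ and $g\le K$,*
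$$e^{a_g+b_g}=\sum_{l\le L}h_l(a_g,b_g)+\sum_ih_{l_i}(a_g,b_g)\,\omega_i(\zeta)\int_{\mathbb S}e^{\sum_kt_k(a_k+b_k)}d\lambda_i(t). \tag{S3}$$
*Here $l_i\le L$, $\omega_i$ is a polynomial with $\omega_i(0)=0$, and $\lambda_i$ is a finite complex measure.*

The essential point is that $\omega_i$ and $\lambda_i$ do not depend on $g$. Fix $L'$ sufficiently large in terms of $K$, and put
$$[\varphi]=\sup_{\gamma\text{ admissible}}\ \sum_{l\le L'}\int|\nabla^l\varphi|_1\,d\gamma.$$

**Lemma S4.** *Let $\rho=\sum_g\beta_g\gamma_g$ be a real combination of at most $K$ admissible laws at mutual distance at most $\Delta$. Let $T$ be the Taylor polynomial of degree $L$ at zero of $\sum_g\beta_ge^{q_g-q_1}$. Then $C^{-1}\|\rho\|_L\le\|T\|\le C\|\rho\|_L$. If $\varphi$ is smooth and its derivatives grow at most exponentially, then*
$$\Big|\int\varphi\,d\rho-\int T(\nabla)\varphi\,d\gamma_1\Big|\le C\Delta\|T\|[\varphi],\qquad \Big|\int\varphi\,d\rho\Big|\le C\|\rho\|_L[\varphi].$$

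**Proof of Lemma S1.** We use two facts from total positivity (Karlin, 1968). Gaussian convolution does not increase the number of sign changes of a signed measure. The Laplace transform of a nonzero continuous function with Gaussian tails has at most as many real zeros as the function has sign changes.

Multiplying $F$ by a factor $e^{b't^2}$, assume that all $b_g>0$. Let $v_1>\dots>v_k$ be the distinct values of $2b_g$, and put $v_{k+1}=0$. Write $\phi_v$ for the $\mathrm N(0,v)$ density. Define $f_0=0$ and
$$f_i=\phi_{v_i-v_{i+1}}*\Big(f_{i-1}+\sum_{2b_g=v_i}P_g(-\partial)\delta_{a_g}\Big).$$
Then $F$ is the Laplace transform of $f_k$. It is nonzero, since one term dominates as $t\to\infty$.

Approximate each $P_g(-\partial)\delta_{a_g}$ by a finite difference with $d_g+1$ atoms in a short interval, and delete $f_{i-1}$ on that interval. This adds at most $d_g+2$ sign changes. For $i=1$ there are only atoms, and they have at most $\sum_{b_g=b}(d_g+1)-1$ sign changes. As the intervals shrink, the convolutions converge pointwise to $f_i$, so $f_i$ obeys the same bound. Summing over $i$ proves the lemma. ∎

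**Proof of Lemma S2.** We use induction on $d$. For $d=0$ there is a single nonzero constant term, and the claim holds. For $d\ge1$, write $\alpha=(t,\alpha')$ and
$$q_g=b_gt^2+\ell_g(\alpha')t+q_g'(\alpha'),$$
with $\ell_g$ affine. Divide the indices into classes $I$ according to $(b_g,\ell_g)$. Let $d_I$ be the largest degree in $t$ of a polynomial $P_g$ with $g\in I$. Put $W_I=\sum_{g\in I}(D_g+2)$, so that $W_I\ge d_I+2$. Call a class *leading* if its $b_g$ is maximal. Suppose that there are $k$ leading classes, and fix one of them, $I_0$.

Let $F_0(\alpha')$ be the coefficient of $t^{d_{I_0}}$ in $\sum_{g\in I_0}P_ge^{q_g'}$. It is a nonempty sum of the form in the lemma, with degrees at most $D_g-d_{I_0}$. Let $e$ be the degree of $Q$ in $t$, and let $Q_0(\alpha')$ be its leading coefficient. Apply the induction hypothesis to $F_0$ and to the nonzero polynomial
$$Q_0\prod_{I\ne I_0\text{ leading}}(\ell_{I_0}-\ell_I).$$
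We obtain a lattice point $\alpha'$ at which both are nonzero, with
$$|\alpha'|\le(\deg Q-e+k-1)+W_{I_0}-d_{I_0}-2. \tag{S4}$$

In $F(\cdot,\alpha')$, the class $I_0$ gives a nonzero term with the maximal $b_g$, and this term merges with no other. Other classes may merge or vanish, which only lowers the bound of Lemma S1. The number of zeros of $(QF)(\cdot,\alpha')$ is therefore at most
$$e+d_{I_0}+\sum_{I\ne I_0}W_I-(k-1).$$
Some $t\in\mathbb N$ not exceeding this number is not a zero. Adding (S4) completes the induction. ∎

**Proof of Lemma S3.** Let $H_l=(h_l(a_g,b_g))_{g\le K}\in\mathbb R[\zeta]^K$. By Hilbert's basis theorem, there are $L\ge2$ and polynomials $r_l$ with
$$H_{L+1}=\sum_{l\le L}r_lH_l.$$
Give each $a_g$ weight one and each $b_g$ weight two. Then $H_l$ is homogeneous of weight $l$. We may therefore take $r_l$ homogeneous of weight $L+1-l$, so that $r_l(0)=0$.

The function $y_g(t)=e^{a_gt+b_gt^2}$ satisfies $y_g^{(l)}/l!=h_l(a_g+2tb_g,b_g)y_g$. Thus all the $y_g$ solve the same equation
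$$\frac{y^{(L+1)}}{(L+1)!}=\sum_{l\le L}r_l(a+2tb,b)\frac{y^{(l)}}{l!}.$$
Expressing $y_g(1)$ through the initial data gives $e^{a_g+b_g}=\sum_{l\le L}h_l(a_g,b_g)V_l(\zeta)$. The functions $V_l$ are entire and $V_l(0)=1$. Consequently
$$R:=(e^{a_g+b_g})_g-\sum_{l\le L}H_l=\mathsf Pf,$$
where $f$ is an entire vector function and $\mathsf P$ is the polynomial matrix with columns $\zeta_jH_l$.

We use the following form of the Ehrenpreis–Malgrange–Palamodov division theorem (Hörmander, 1990a, Theorem 7.6.11). For every polynomial matrix $\mathsf P$ there is $M$ with this property. If $\Phi$ is Lipschitz and plurisubharmonic, $f$ is entire and $\int|\mathsf Pf|^2e^{-\Phi}<\infty$, then $\mathsf Pf=\mathsf Pf'$ for an entire $f'$ with
$$\int|f'|^2e^{-\Phi}(1+|\zeta|^2)^{-M}<\infty.$$

Put $\chi(\zeta)=\max\{0,\max_g\mathrm{Re}(a_g+b_g)\}$. Since $|R|\le C(1+|\zeta|)^Le^\chi$, the theorem applies with $\Phi=2\chi+C\log(1+|\zeta|^2)$ for large $C$. The mean value inequality then gives $|f'|\le C(1+|\zeta|)^Ce^\chi$.

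Now $\chi$ is the support function of $\{(t,t):t\in\mathbb S\}$, evaluated at $\mathrm{Re}\,\zeta$. By the Paley–Wiener–Schwartz theorem, each entry of $f'$ is the Laplace transform of a distribution supported on this set. A distribution supported on a compact convex set is a finite sum of derivatives of measures on that set. For these facts see Hörmander (1990b, Theorems 7.3.1 and 2.3.10), the latter combined with the Hahn–Banach theorem.

Derivatives become polynomial factors under the Laplace transform. Hence $R=\mathsf Pf'$ has the form (S3), and the factors $\zeta_j$ ensure that $\omega_i(0)=0$. ∎

**Proof of Lemma S4.** The norms are equivalent because multiplication by the Taylor polynomial of $e^{\pm q_1}$ is bounded in $\|\cdot\|$.

Repeat $\gamma_1$ with zero coefficients until there are $K$ terms. In (S3), substitute
$$a_g=(\mu_g-\mu_1)^Tz,\qquad b_g=z^T(\Sigma_g-\Sigma_1)z/2.$$
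Then $\sum_g\beta_gh_l(a_g,b_g)=T_l(z)$, and $\omega_i$ becomes a polynomial $\tilde\omega_i(z)$ of bounded degree with $\|\tilde\omega_i\|\le C\Delta$. Multiply (S3) by $\beta_ge^{q_1}$ and sum over $g$. Uniqueness of the Laplace transform gives
$$\int\varphi\,d\rho=\int T(\nabla)\varphi\,d\gamma_1+\sum_i\int_{\mathbb S}\int(T_{l_i}\tilde\omega_i)(\nabla)\varphi\,d\gamma^t\,d\lambda_i(t).$$
Here $\gamma^t$ is the admissible law with exponent $q_1+\sum_kt_k(q_k-q_1)$. The identity holds first for compactly supported $\varphi$ and extends by cutoffs. Both bounds follow, since we can always take $\Delta\le8B$. ∎

### S1.3 Proof of Theorem 2

**Proposition S1.** *Consider a sequence of instances, each consisting of $p$, $m$, a partition, and a real combination $\rho=\sum_{g\le K}\beta_g\gamma_g$ of admissible laws. Suppose that the partition is $\eta$-regular for all the covariances, with $\eta\to0$, and that all distances between the $\gamma_g$ converge. Group the indices into clusters $I$ of limiting distance zero, and put $\rho_I=\sum_{g\in I}\beta_g\gamma_g$. There is $c>0$, depending on the sequence, such that eventually*
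$$\tilde d(\rho)\ge c\max_I\|\rho_I\|_L.$$

**Proof of Theorem 2.** There are $\eta_1,c_1>0$, depending only on $G$ and $B$, such that
$$\tilde d(\rho)\ge c_1\|\rho\|_L\quad\text{whenever the partition is }\eta_1\text{-regular}. \tag{S5}$$
Otherwise there would be a sequence with $\eta\to0$ and $\tilde d(\rho)/\|\rho\|_L\to0$. A subsequence would contradict Proposition S1, since $\|\rho\|_L\le K\max_I\|\rho_I\|_L$.

Lemma S4, applied to monomials, gives $\|\rho\|_r\le C(G,B,r)\|\rho\|_L$. So it suffices to bound $\|\rho\|_L$. In case (b), apply (S5) with one group and $\eta_0\le\eta_1/2$. Case (a) takes two steps.

*Step 1: a regular partition of bounded size.* Write an admissible covariance as a Gram matrix $\Sigma_{jk}=\langle v_j,v_k\rangle$, with $\|v_j\|_2^2\le4B$. Fix $0<\epsilon<1$. Let $\Pi$ project onto the eigenvectors of $\sum_km_kv_kv_k^T$ with eigenvalues above $\epsilon$. Its rank is at most $4B/\epsilon$, and for every $j$,
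$$\sum_km_k\langle v_j,v_k-\Pi v_k\rangle^2\le4B\epsilon.$$
Partition the genes so that the vectors $\Pi v_k$ in each group have diameter at most $\sqrt\epsilon$. This partition is $4\sqrt{B\epsilon}$-regular, with approximating entries bounded by $4B$.

Take the common refinement for the $K$ covariances. It can be chosen to have at most $k_0=k_0(G,B,\epsilon)$ groups. Merge all groups of mass below $\epsilon/k_0$ into the largest one. This adds at most $8B\epsilon$ to the regularity parameter. For small enough $\epsilon=\epsilon(G,B)$, we obtain an $\eta_1$-regular partition with at most $C$ groups, each of mass at least $1/C$.

*Step 2: polynomial approximation.* Let $|\alpha|\le2K-2$, $s_A=\sum_{j\in A}s_j$ and $\theta_A=|\alpha|m_A$. Then
$$\tilde u^\alpha=u^\alpha\prod_A(s_A/m_A)^{-\theta_A}.$$
Let $Q_{\theta,M}$ be the Taylor polynomial of degree $M$ of $s^{-\theta}$ at $s=1$. Replacing each $s_A^{-\theta_A}$ by this polynomial gives
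$$\varphi_M=\tilde u^\alpha\prod_Af_{\theta_A,M}(\log s_A),\qquad f_{\theta,M}(y)=e^{\theta y}Q_{\theta,M}(e^y).$$

The series of $s^{-\theta}$ in powers of $1-s$ has nonnegative coefficients. So on $(0,1]$, each derivative of $Q_{\theta,M}$ is dominated in absolute value by that of $s^{-\theta}$. It follows that $f_{\theta,M}$ and its first $L'$ derivatives are bounded on $y\le0$, uniformly in $M$ and in $\theta\in[0,2K-2]$. Moreover, $f_{\theta,M}\to1$ with these derivatives, uniformly in $\theta$ and on each interval $[-y_0,0]$.

The derivatives of $\log s_A$ and of $\log\tilde u^\alpha$ are bounded in $|\cdot|_1$, as in (S2). Under admissible laws, Jensen's inequality gives $\mathrm E\tilde u^{2\alpha}\le C$ and $\mathrm Es_A^{-1}\le C/m_A\le C$. By the Cauchy–Schwarz and Markov inequalities, the event $\min_A\log s_A<-y_0$ contributes at most $Ce^{-y_0/2}$ to $[\tilde u^\alpha-\varphi_M]$. Thus $[\tilde u^\alpha-\varphi_M]\to0$ as $M\to\infty$, at a rate depending only on $G$ and $B$.

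By Lemma S4, we can fix $M=M(G,B)$ such that
$$\Big|\int(\tilde u^\alpha-\varphi_M)\,d\rho\Big|\le\frac{c_1}2\|\rho\|_L.$$
Since $s_A=\sum_{j\in A}m_ju_j$, the function $\varphi_M$ is a polynomial in $u$ of degree at most $N_0=2K-2+k_0M$. Its coefficients have absolute sum at most $C$. Now (S5) gives $c_1\|\rho\|_L/2\le Cd_{N_0}(\rho)$. ∎

**Proof of Proposition S1.** Suppose that the conclusion fails. After taking a subsequence and rescaling, $\max_I\|\rho_I\|_L=1$ and $\tilde d(\rho)\to0$. We pass to further subsequences whenever finitely many bounded quantities need to converge.

Choose a representative $\gamma_I$ in each cluster, with exponent $q_I$. Let $T^I$ be the polynomial of Lemma S4 for $\rho_I$. Call $I$ *active* if $\lim\|T^I\|>0$. At least one cluster is active. For an active cluster, let $D_I$ be the largest $l$ with $\lim\|T_l^I\|>0$.

*Step 1: reduction to finitely many genes.* The polynomials $T_l^I$ and $q_I-q_{I'}$ are invariant under $z\mapsto z+tm$. Hence each entry of their tensors is an $m$-average, over $k_1,\dots,k_l$, of values of the multilinear form at
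$$(e_{j_1}-e_{k_1},\dots,e_{j_l}-e_{k_l}).$$
One of these values is at least as large as the entry in absolute value.

Collect the indices of such values for the largest entries. After relabeling, we obtain a fixed finite set $J$ of genes with two properties on
$$V=\Big\{z\in\mathbb R^J:\sum_jz_j=0\Big\}.$$
First, $\lim T_{D_I}^I$ is not identically zero on $V$, for every active $I$. Second, the limits of the $q_I$ are pairwise distinct on $V$.

*Step 2: $D_I\le2|I|-2$.* Choose $z\in V$ such that $P(t)=\lim T^I(tz)$ has degree $D_I$. For $g\in I$, write $(q_g-q_I)(tz)=a_gt+b_gt^2$, where $a_g,b_g\to0$. For fixed $v>0$, put
$$f(y)=\sum_{g\in I}\beta_g\phi_{v+2b_g}(y-a_g).$$
By (S3), its Fourier transform converges to $P(it)e^{-vt^2/2}$ and is eventually dominated by a polynomial times $e^{-vt^2/4}$. So $f\to P(-\partial)\phi_v$ pointwise.

For small $v$, this limit has at least $D_I$ sign changes. Indeed, after rescaling it tends, as $v\to0$, to a nonzero multiple of $\phi_1^{(D_I)}$. By Lemma S1, a nonzero $f$ has at most $2|I|-2$ zeros. This proves the claim.

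*Step 3: limits of the moments.* Fix a cluster, let $X\sim\gamma_I$ have covariance $\Sigma$, and write $T=T^I$. For real $\alpha\in\mathbb R^J$, continue to write $|\alpha|$ for the linear function $\sum_j\alpha_j$. Since $\log\tilde u^\alpha=\alpha^Tx-|\alpha|\psi(x)$, the chain rule gives
$$T(\nabla)\tilde u^\alpha=\tilde u^\alpha\,\Lambda(\alpha,x).$$
Here $\Lambda$ is a sum of contractions of the $T_l$ with products of the tensors $\alpha-|\alpha|w$ and $-|\alpha|\nabla^k\psi$, $k\ge2$. By (S2), it is a polynomial in $\alpha$ with bounded coefficients. The contribution of $T_l$ has degree at most $l$, and $\Lambda(\alpha,x)=T(\alpha)$ for $\alpha\in V$. Hence
$$P_I(\alpha)=\lim\mathrm E\Lambda(\alpha,X)$$
is zero for inactive $I$. For active $I$, it is a nonzero polynomial of degree at most $D_I$.

Now take $\alpha\in\mathbb N^J$ with $|\alpha|\le2K-2$, and put $v=\Sigma\alpha$. We have $[\tilde u^\alpha]\le C$, and the diameter of the cluster tends to zero. Lemma S4 and exponential tilting of the normal law give
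$$\int\tilde u^\alpha d\rho_I=e^{q_I(\alpha)}\,\mathrm E\big[e^{-|\alpha|\psi(X+v)}\Lambda(\alpha,X+v)\big]+o(1). \tag{S6}$$

The vector $v$ has bounded entries and $m^Tv=0$. By regularity, it is within $C\eta$ in $L^1(m)$ of a vector $\bar v$ that is constant on groups. Since $w-m$ sums to zero on each group,
$$\partial_v\psi=(w-m)^T(v-\bar v).$$
Integrating along $X+tv$ and using (S1) and (S2), we get
$$\mathrm E|\psi(X+v)-\psi(X)|+\mathrm E|\Lambda(\alpha,X+v)-\Lambda(\alpha,X)|\le C\eta.$$

Let $\bar\Sigma$ have as its rows the approximations given by regularity. The Gaussian Poincaré inequality, $\Sigma m=0$ and (S1) give
$$\mathrm{Var}\,\psi(X)\le\mathrm E\,w^T\Sigma w=\mathrm E\,(w-m)^T(\Sigma-\bar\Sigma)(w-m)\le C\eta.$$
Finally, $\psi(X+v)\ge0$ and $0\le\mathrm E\psi(X)\le C$. With $\psi_I=\lim\mathrm E\psi(X)$, equation (S6) therefore yields
$$\lim\int\tilde u^\alpha d\rho=\sum_{I\text{ active}}P_I(\alpha)\exp\{\lim q_I(\alpha)-|\alpha|\psi_I\}.$$

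The exponents are distinct by Step 1. By Step 2, $\sum_{I\text{ active}}(D_I+2)-2\le2K-2$. Lemma S2 with $Q=1$ shows that this limit is nonzero for some $|\alpha|\le2K-2$. This contradicts $\tilde d(\rho)\to0$. ∎

### S1.4 Proof of Theorem 1

*Parts (a) and (b).* Under (C1), Jensen's inequality gives $1/C\le\mathrm Es_j/m_j\le C$. If mixtures with baselines $m$ and $m'$ have the same read law, then $|\log(m_j'/m_j)|\le C$. We can thus write both with baseline $m$, after enlarging $B$ by a constant and $\eta$ by a constant factor. Choose $N_0$ and $\eta_0$ for these enlarged bounds.

Now $d_N(\rho)=0$, so Theorem 2 shows that all moments of $\rho$ vanish. Its Laplace transform $\sum_g\beta_ge^{q_g}$ is entire and hence zero. Distinct exponentials $e^{q_g}$ are linearly independent by Lemma S2. The mixtures are therefore the same.

*Part (c).* Choose a baseline and a set $A$ with $m_A=1/2$. Let $X=\xi\mathbf 1_A$ with $\xi\sim\mathrm N(0,v)$. Then $2s_A-1=\tanh(\xi/2)$, and the law of $N$ reads depends linearly on the moments $\mathrm E\tanh^k(\xi/2)$, $k\le N$. The odd moments vanish.

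Fix $0<v_1<\dots<v_{2G}\le\min(B,\eta)$. There is a nonzero combination $f=\sum_i\beta_i\phi_{v_i}$ orthogonal to the $2G-1$ functions $\tanh^{2k}(y/2)$, $0\le k\le2G-2$. It has at least $2G-1$ sign changes on $(0,\infty)$. Otherwise a polynomial of degree at most $2G-2$ in $\tanh^2(y/2)$ would have the same sign as $f$.

Since $f$ is an exponential sum in $y^2$, Descartes' rule shows that the $\beta_i$ are nonzero and alternate in sign. They sum to zero. Their normalized positive and negative parts give two different mixtures of $G$ types with the same law of $4G-3$ reads. ∎

### S1.5 Proof of Theorem 3

Let $r=|\alpha|\le4G-2$. The statistic $U_\alpha$ is $p^r$ times an average of indicators over ordered $r$-tuples of distinct reads. A fraction at most $CN^{-k}$ of pairs of tuples share $k$ reads. Given $X$, the product of their scaled indicators has expectation at most $p^ku^{\alpha'}$, for some $\alpha'$ with $|\alpha'|=2r-k$. Hence
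$$\mathrm EU_\alpha^2\le C(1+p/N)^r.$$

By Chebyshev's inequality, each block average is within $C\varepsilon_n$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $(p+1)^{-4G}$. There are at most $(p+1)^{4G-2}$ values of $\alpha$. So with probability at least $1-1/p$, the difference $\rho$ between the fitted and true laws of $X^\circ$ satisfies $d_{4G-2}(\rho)\le C\varepsilon_n$.

The rest is deterministic, and constants may depend on $\delta$. Under (C3), condition (C2) holds with $\eta=B/p$, and $\|\Sigma_g-\Sigma_g^\circ\|_{\max}\le3B/p$. Since $\Theta-\Theta'=\Theta(\Sigma'-\Sigma)\Theta'$,
$$\|\Theta-\Theta'\|_{\max}\le B^2\big(\|\Sigma^\circ-\Sigma'^\circ\|_{\max}+6B/p\big). \tag{S7}$$

Consider any sequence of pairs in $\mathcal D$ with $p\to\infty$ and $d_{4G-2}(\rho)\to0$. Along a subsequence, Proposition S1 gives
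$$\max_I\|\rho_I\|_L=O(d_{4G-2}(\rho)). \tag{S8}$$
In particular, the signed mass of each cluster tends to zero. All proportions are at least $\delta$, so each cluster containing a type of one mixture also contains a type of the other.

*Part (b).* By (S7) and (C5), the types in a cluster eventually have the same sign pattern. Thus no such sequence can consist of pairs with different sets of sign patterns. It follows that the two sets agree whenever $p$ exceeds a constant and $d_{4G-2}(\rho)$ is below a constant. This proves (b).

*Part (a).* Under (C4), each cluster contains exactly one type from each mixture. Let their proportions be $\pi,\pi'$, and let their centered parameters differ by $a$ and $D$. The polynomial of Lemma S4 has
$$T_0=\pi-\pi',\qquad T_1=-\pi'a^Tz,\qquad T_2=-\tfrac12\pi'\{z^TDz+(a^Tz)^2\}.$$
So $|\pi-\pi'|+\|a\|_\infty+\|D\|_{\max}\le C\|T\|$.

Define the matching error as the largest such sum under the best matching of types, and as one if the numbers of types differ. It is bounded. Suppose that it were not at most $Cd_{4G-2}(\rho)$ for all $p\ge p_0$, for any $C$ and $p_0$. Then there would be a sequence with $p\to\infty$ on which $d_{4G-2}(\rho)$ divided by the matching error tends to zero. This contradicts (S8). Together with (S7), this proves (a). ∎

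### S1.6 Proof of Theorem 4

Put $r=4G-2$, and for $1\le i\le2G$ let
$$b_i=\frac{i-1}{4G^2},\qquad a_i=-\frac{(r-1)b_i}2.$$
If $\xi\sim\mathrm N(a_i,b_i)$, then $\mathrm Ee^{k\xi}=\exp\{b_ik(k-r+1)/2\}$. For $0\le k\le r-1$, the product $k(k-r+1)$ takes exactly $2G-1$ values. So there is a nonzero vector $\beta$ with
$$\sum_i\beta_i\exp\{b_ik(k-r+1)/2\}=0,\qquad 0\le k\le r-1.$$
By Descartes' rule, its entries are nonzero and alternate in sign. Its normalized positive and negative parts give two $G$-component laws for $\xi$, with equal moments of $e^\xi$ up to order $r-1$.

Let $X=X^0+\xi v$, where $v=e_1+e_2$ and $X^0\sim\mathrm N(0,I_p)$ is independent of $\xi$. The component precision matrices are
$$\Theta_i=I_p-\frac{b_i}{1+2b_i}vv^T.$$
Both mixtures satisfy (C1), (C3) and (C5) for $B=2$ and some $\delta_0(G)$. The first contains a type with no edges. Every type of the second has the edge $\{1,2\}$.

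Condition on $X^0$. The reads depend on $\xi$ only through the indicators of falling in $\{1,2\}$. These are independent Bernoulli variables with odds
$$y=We^\xi,\qquad W=\frac{e^{X_1^0}+e^{X_2^0}}{\sum_{j>2}e^{X_j^0}}.$$
By the product rule, the $r$th derivative in $y$ of their joint probability vector has $\ell_1$-norm at most $CN^r$ on $y\ge0$.

Expand this vector at $y=0$. The terms of degree below $r$ have equal expectations under the two mixtures. The total variation distance for one cell is therefore at most
$$CN^r\,\mathrm EW^r\le C(N/p)^r, \tag{S9}$$
where the last step applies Jensen's inequality to the denominator of $W$. For $n\le c(p/N)^r$ with $c$ small, the distance for $n$ cells is at most $1/3$. Every test between the two mixtures then errs with probability at least $1/3$ under one of them. ∎

**Remark S1.** For this pair, (S9) gives $d_{4G-3}(\rho)\le C/p$. The two laws of $X_1-X_3$ differ and do not depend on $p$. Hence the inequality of Theorem 2 fails for $N=4G-3$, even for well-conditioned networks with at most one edge.
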